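# Should Budgets Follow the People? Delegated Bidding with a Choice of Representative

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delegated bidding when individuals can choose who represents them. In the model of Aggarwal, Mertzanidis, Psomas and Wang, centers such as food banks bid artificial currency in the Trading Post mechanism, and each maximizes the generalized $p$-mean welfare of a fixed membership. The utilitarian and egalitarian Price of Anarchy then grow polynomially in $\ell$, the rank of the valuation matrix times its incoherence.

We let each individual in a large population enroll at any center on a personal menu. For every distribution of menus and every finite nonzero $p\le1$, we determine the Price of Anarchy exactly: it is the exponential of a Rényi divergence of order $1-p$. Budgets that follow enrollment turn out to be exactly as bad as budgets frozen at the worst possible enrollment.

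When each individual has $d\ge1$ random alternatives to her home center, freezing budgets at the home populations makes every equilibrium optimal, for every finite $p$. If budgets follow enrollment, the Price of Anarchy is $\frac d{d+1}(1+p/d)^{1/p}$ for nonzero $p>-d$, and the dependence on $\ell$ returns at $p=-d$. Finally, budgets proportional to *vacancies* make every price-taking equilibrium optimal for all $p<1$, provided that the menus connect the centers. This holds however few individuals can move.

## 1 Introduction

We consider resource allocation through representatives who can gain and lose constituents. Feeding America gives each food bank an artificial budget based on the population it serves, and the food banks bid for donations on behalf of that population. Aggarwal et al. [AMPW24] model this system. They bound the Price of Anarchy of the Trading Post mechanism by $2\ell$ for all generalized $p$-means, and prove a lower bound of $\Omega(\sqrt\ell)$ for utilitarian and egalitarian welfare.

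In that model, a center redistributes among its members, but nothing redistributes among centers: a headcount does not tell the designer where the need is greatest. Yet a person who is poorly served by one center may be able to register with another. Her move shifts need between centers and, under the budget rule of [AMPW24], it also shifts currency. We ask how much of the welfare loss survives when individuals choose their representatives, and whether their budgets should move with them.

### 1.1 Our contribution

We take a continuum of individuals who live in neighborhoods. Each individual has a *menu* of centers, drawn from a distribution that depends on her neighborhood, and enrolls where she is treated best. Valuations can vary arbitrarily across neighborhoods, and centers bid strategically. Budgets are *frozen* if they are fixed in advance, and *portable* if they equal enrollment.

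Our main result is a formula for the Price of Anarchy (Theorems 1 and 2). Let $Z_h$ be the set of distributions over centers that the residents of neighborhood $h$ can realize. For a budget vector $B$, let
$$\kappa_p(B)=\max_h\ \min_{z\in Z_h}\ \exp D_{1-p}(z\,\|\,B),$$
where $D_{1-p}$ is the Rényi divergence [Rén61]. For every finite nonzero $p\le1$, the Price of Anarchy with frozen budgets is exactly $\kappa_p(B)$. With portable budgets, it is exactly the maximum of $\kappa_p$ over all possible enrollments. For egalitarian welfare both formulas hold up to an additive $1$. For Nash welfare we prove only that they are upper bounds.

We then give each individual a home center and $d$ random alternatives. With budgets frozen at the home populations, one alternative makes every equilibrium optimal for every finite $p$ (Theorem 3). This holds even with two centers, each of which has substantial market power. With portable budgets there is a phase transition (Theorem 4):

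| Objective | Price of Anarchy with portable budgets |
|---|---|
| $-d<p\le 1$, $p\ne0$ | exactly $\frac d{d+1}(1+p/d)^{1/p}$ (supremum over $\ell$) |
| $p=-d$ | $\Theta((\log\ell)^{1/d})$ |
| $-\infty<p<-d$ | $\Theta(\ell^{(-p-d)/(1-p)})$ |
| $p=-\infty$ | $\Theta(\ell)$ |

When mobility is only local, the formula shows that both kinds of budget perform poorly. We therefore study a third rule, which pays each center in proportion to its unfilled capacity. On every connected geography and for every $p<1$, it yields the optimum if centers take prices as given. For strategic centers, combining it with the mechanism of [CGG13] yields a Price of Anarchy of at most $e$ (Theorem 5).

The lesson for the designer is that people leave the centers whose resources are most stretched, so their departure should not take currency away from those centers.

### 1.2 Related Work

**Delegated Allocation.** We build on the model of [AMPW24]. Deligkas et al. [DFI+26] study envy-based guarantees for indivisible items, also with fixed membership. Tokarski [Tok26] targets need without money by offering mixed bundles, with food banks as an application. In our work, need is revealed by enrollment.

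**The Trading Post Mechanism.** The mechanism is due to Shapley and Shubik [SS77]; see [FLZ09, BGM22] for its efficiency. Caballero et al. [CBVC16] analyze it for network tenants that maximize the $\alpha$-fair welfare of fixed sets of users. Our Lemma 2 is a first-order form of the proportional-share guarantee in that work and in [BGM22]. Our existence proof uses the dummy-bidder argument found in [CBVC16]. Guijarro et al. [GVP19] treat users as separate agents, but their tenants maximize profit.

**Mobility.** That migration can improve allocation is Tiebout's idea [Tie56]. For its interaction with redistribution and with transfers between regions, see [ER91, Mye90]. The closest result we know is by Jiang, Parekh and Walrand [JPW08]: if many users select base stations selfishly, and each station maximizes the total utility of its users, then the outcome is globally optimal. There, each station owns a fixed resource, and the optimum faces the same access constraints as the users. Here resources are won by strategic bidding, budgets can respond to enrollment, and the optimum ignores the menus. Our equilibrium condition is in the style of Wardrop [War52], and random alternatives are borrowed from load balancing [ABKU99].

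## 2 Preliminaries

There are $m$ divisible items in unit supply, $C\ge2$ centers, and a population of mass one. We write $\mathbf 1$ for the bundle of all items. For a vector $z$ indexed by centers, $z(T)=\sum_{c\in T}z_c$.

**Geographies.** A *geography* has finitely many neighborhoods $h$. Each has a mass $\mu_h>0$ and a distribution $\mathcal D_h$ over nonempty menus $S\subseteq[C]$. Let $\mathcal D=\sum_h\mu_h\mathcal D_h$. We assume that each singleton menu has positive probability under $\mathcal D$, so no center is ever empty.

Let $Z_h$ be the polytope of distributions obtained by drawing $S\sim\mathcal D_h$ and choosing a center from $S$, possibly at random. Then $Z=\sum_h\mu_hZ_h$ is the set of possible enrollment vectors.

**Instances.** An instance divides each neighborhood into finitely many types $i$ of positive mass. Type $i$ lives in $h(i)$, has menus distributed as $\mathcal D_{h(i)}$, and has utility $A^{(i)}\cdot y$ for a bundle $y$. We assume that $\|A^{(i)}\|_2=1$ and that all values $A_{ji}$ are strictly positive. If each neighborhood can use only one center, we recover the model of [AMPW24], with types in place of individuals.

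The product of the rank and the incoherence of $A$ is $\ell=m\max_j\Pi_{jj}\le m$, where $\Pi$ is the orthogonal projection onto the column space of $A$. By [AMPW24, Lemma 3], $A_{ji}\le\sqrt{\ell/m}$ for all $i,j$.

**Welfare.** Let $M_p(X)=\mathbb E[X^p]^{1/p}$, with the geometric mean at $p=0$ and the minimum at $p=-\infty$. Unless stated otherwise, expectations are over a random individual, whose type is $i$. The welfare of an allocation with utilities $U$ is $M_p(U)$, where $p\in[-\infty,1]$. Its maximum over all allocations is $OPT$. The bound on $A_{ji}$ gives
$$OPT\le\sqrt{m\ell},\qquad A^{(i)}\cdot\mathbf 1\ge\sqrt{m/\ell}.\tag{1}$$

For $p<1$ let $s=p/(p-1)$, with $s=1$ when $p=-\infty$. The reverse Hölder inequality states that
$$M_p(X)\,M_s(Y)\le\mathbb E[XY]\qquad(X\ge0,\ Y>0).\tag{2}$$
For $X>0$, equality holds exactly when $X$ is proportional to $Y^{s-1}$.

At positive prices $v$, a unit of utility for type $i$ costs $q_i(v)=\min_jv_j/A_{ji}$. We call the minimizing items *cheapest* for $i$. The function $q_i$ is monotone, concave and homogeneous. Every feasible allocation satisfies $\mathbb E[Uq_i(v)]\le v\cdot\mathbf 1$, so (2) gives
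$$OPT\cdot M_s(q_i(v))\le v\cdot\mathbf 1.\tag{3}$$

**The Trading Post Mechanism.** Let $n_{ic}$ be the mass of type $i$ enrolled at $c$, and let $w_c=\sum_in_{ic}$. Budgets $B_c>0$ sum to one. They are either frozen, or portable ($B=w$). Center $c$ places bids $b_{cj}$ totaling at most $B_c$ and receives $x_{cj}=b_{cj}/P_j$ of item $j$, where $P_j=\sum_cb_{cj}$. Items with no bids are discarded.

Taking enrollment as given, each center bids and distributes so as to maximize the $p$-mean of its members. Its *marginal cost* for item $j$ is $k_{cj}=P_j/(1-x_{cj})$.

**Lemma 1.** *The centers are at a pure Nash equilibrium if and only if every item has at least two bidders, every budget is spent, and each center $c$ distributes its whole bundle as follows. Members receive only items that are cheapest for them at prices $k_c$. If $p=1$, only members with the smallest $q_i(k_c)$ receive anything. If $p<1$, there is a $\theta_c>0$ such that members of type $i$ get utility*
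$$u_{ic}=\theta_c\,q_i(k_c)^{s-1}.\tag{4}$$

**Equilibrium.** A single newcomer changes neither $\theta_c$ nor $k_c$, and the center treats her by the same rule as everyone else. We therefore call (4) the *offer* of $c$ to type $i$, whether or not that type is enrolled there. An *equilibrium* is a Nash equilibrium of the centers in which every individual is enrolled at a center with the best offer on her menu.

For $p=1$, a center favors a newcomer if her unit cost $q_i(k_c)$ is strictly below that of all its members. Otherwise it gives her nothing, so ties go to incumbents. In this case, equilibrium requires that nobody would be favored by a center on her menu.

**Proposition 1.** *With frozen or portable budgets, every instance has an equilibrium for every $p\in[-\infty,1]$.*

**Price of Anarchy.** Write $W$ for equilibrium welfare. The Price of Anarchy (PoA) of a budget rule on a geography is the supremum of $OPT/W$ over all instances, with any number of items, and all their equilibria.

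For a distribution $z$ over centers, let $M_p^z$ denote the $p$-mean with $c\sim z$. Define
$$R_p(z\|B)=\frac1{M_p^z(B_c/z_c)},\qquad\kappa_p(B)=\max_h\min_{z\in Z_h}R_p(z\|B).$$
Then $R_p=\exp D_{1-p}$, and it is nonincreasing in $p$. At the extremes, $R_1=1/B(\operatorname{supp}z)$ and $R_{-\infty}=\max_cz_c/B_c$. By (2), every positive vector $Y$ satisfies
$$M_s^z(Y)\le R_p(z\|B)\,(B\cdot Y).\tag{5}$$
For positive $z$, equality holds exactly when $B_c/z_c\propto Y_c^{s-1}$.

## 3 The Trading Post Mechanism with Mobile Individuals

This section determines the PoA on an arbitrary geography. Section 3.1 collects properties of equilibria, and Sections 3.2 and 3.3 prove the upper and lower bounds. All omitted proofs are in Appendix A.

### 3.1 Implications of Equilibrium

**Lemma 2.** *In equilibrium, $k_c\cdot x_c\ge B_c\,(k_c\cdot\mathbf 1)$ for every center $c$.*

*Proof.* For $x<1$ we have $\frac{x-B_c}{1-x}\ge\frac{x-B_c}{1-B_c}$. Since $P\cdot x_c=B_c$ and $P\cdot\mathbf 1=1$,
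$$k_c\cdot(x_c-B_c\mathbf 1)=\sum_jP_j\frac{x_{cj}-B_c}{1-x_{cj}}\ge\sum_jP_j\frac{x_{cj}-B_c}{1-B_c}=0.\qquad\square$$

For finite $p<1$, define
$$\lambda_c=\theta_c^{p-1},\qquad\nu_c=\lambda_ck_c,\qquad X_{ic}=q_i(\nu_c),\qquad\bar X_i=\sum_cB_cX_{ic}.$$
The offers are then $u_{ic}=X_{ic}^{s-1}$, where $s-1<0$. An individual of type $i$ with menu $S$ therefore has utility $U=Y^{s-1}$, where $Y=\min_{c\in S}X_{ic}$.

**Lemma 3.** *For finite $p<1$, every equilibrium satisfies*
$$W\cdot M_s(Y)=\mathbb E[Y^s]\ge OPT\cdot M_s(\bar X_i).$$

*Proof.* Since $UY=Y^s$, the first relation is the equality case of (2). Let $\bar\nu=\sum_cB_c\nu_c$. Members receive only cheapest items, so
$$\mathbb E[UY]=\sum_c\nu_c\cdot x_c\ \ge\ \bar\nu\cdot\mathbf 1\ \ge\ OPT\cdot M_s(q_i(\bar\nu))\ \ge\ OPT\cdot M_s(\bar X_i).$$
The three inequalities use Lemma 2, inequality (3), and the concavity of $q_i$. $\square$

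### 3.2 Price of Anarchy: Upper Bounds

**Theorem 1.** *An equilibrium with budgets $B$ satisfies $OPT/W\le\kappa_p(B)$ for finite $p\le1$, and $OPT/W\le\kappa_{-\infty}(B)+1$ for $p=-\infty$.*

*Proof.* **Case 1: finite $p<1$.** Fix a type $i$, and let $z\in Z_{h(i)}$ minimize $R_p(z\|B)$. The individuals of this type could spread out according to $z$. Each of them instead picks the smallest $X_{ic}$ on her menu. By (5),
$$M_s(Y\mid i)\le M_s^z(X_{ic})\le\kappa_p(B)\,\bar X_i.$$
Take the $s$-mean over types and apply Lemma 3.

**Case 2: $p=1$.** Let $T_h$ be the union of the menus in the support of $\mathcal D_h$, so that $\kappa_1(B)=\max_h1/B(T_h)$. Let $\nu_c$ be $k_c$ divided by the smallest unit cost among the members of $c$. Then $W=\sum_c\nu_c\cdot x_c$, and equilibrium gives $\nu_{cj}\ge A_{ji}$ whenever $c\in T_{h(i)}$. By Lemma 2,
$$W\ge\sum_j\sum_cB_c\nu_{cj}\ge\sum_j\max_i\big(B(T_{h(i)})A_{ji}\big)\ge OPT/\kappa_1(B).$$

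**Case 3: $p=-\infty$.** Center $c$ offers $\theta_c$ to everyone. Let $T$ be the set of centers with the smallest offer, which equals $W$, and let $\alpha=\max_h\mathcal D_h(S\subseteq T)$. Only individuals with $S\subseteq T$ enroll in $T$, so at most an $\alpha$ fraction of each type does. Every $z\in Z_h$ has $z(T)\ge\mathcal D_h(S\subseteq T)$, so $\alpha\le\kappa_{-\infty}(B)B(T)$.

Let $K=\sum_{c\in T}k_c\cdot x_c\ge B(T)$ and $v_j=P_j+\sum_{c\in T}k_{cj}x_{cj}$. Since $k_{cj}=P_j+k_{cj}x_{cj}$, we have $v\ge k_c$ for all $c\in T$. By (3),
$$K=W\sum_{c\in T}\sum_in_{ic}\,q_i(k_c)\le W\alpha\,\mathbb E[q_i(v)]\le W\alpha\,\frac{1+K}{OPT}.$$
Hence $OPT/W\le\alpha/K+\alpha\le\kappa_{-\infty}(B)+1$. $\square$

### 3.3 Price of Anarchy: Lower Bounds

We construct instances that behave like an economy with a single good. Fix $p<1$ and positive prices $P$ summing to one. A *mixture* is a finitely supported distribution over valuations. It is *balanced with need $g$* if its members can be given bundles of cheapest items, of utility $q_i(P)^{s-1}$, whose average is $g\mathbf 1$. Pricing this average shows that $g$ is the mean of $q_i(P)^s$ over the mixture.

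**Lemma 4.** *For $p<1$, $p\ne0$ and $m\ge2$, there are prices $P$ and two balanced mixtures with needs $g_+$ and $g_-$ such that $g_+/g_-\ge m^s/8$ if $p<0$, and $g_+/g_-\ge(m/4)^{|s|/2}$ if $p>0$.*

Fill each neighborhood $h$ with a mixture that is balanced at $P$ with need $g_h$. Let $\bar g=\sum_h\mu_hg_h$ and $\gamma_h=\mu_hg_h/\bar g$. A *choice rule* $\sigma$ specifies, for each neighborhood and each of its menus, a distribution over that menu, to be used by all types. It determines distributions $z^h\in Z_h$ and two positive probability vectors,
$$w(\sigma)=\sum_h\mu_hz^h,\qquad\zeta(\sigma)=\sum_h\gamma_hz^h.$$
These record each center's share of the population and of the need.

**Lemma 5.** *Suppose that $\sigma$ always picks a center maximizing $B_c/\zeta_c(\sigma)$ on the menu. Then $\sigma$ is part of an equilibrium with budgets $B$ in which $OPT/W\ge R_p(\zeta(\sigma)\|B)$.*

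*Proof.* Let center $c$ bid $B_cP$. It receives $B_c\mathbf 1$, and $k_c$ is proportional to $P$. By balance, this bundle exactly provides each member with utility $\frac{B_c}{\bar g\zeta_c}q_i(P)^{s-1}$, using only cheapest items. By Lemma 1 and the hypothesis, this is an equilibrium.

It is also feasible to give everyone utility $q_i(P)^{s-1}/\bar g$. For finite $p\ne0$, the means of $U^p$ in the equilibrium and in this allocation are, respectively,
$$\bar g^{1-p}\sum_c\zeta_c(B_c/\zeta_c)^p\qquad\text{and}\qquad\bar g^{1-p}.$$
This gives the claimed ratio. For $p=-\infty$, and for $p=0$ (where $\zeta=w$), the ratio follows directly from the utilities. $\square$

**Theorem 2.** *On every geography and for every nonzero $p\in[-\infty,1]$, the PoA is at least $\kappa_p(B)$ with budgets frozen at $B$, and at least $\max_{B\in Z}\kappa_p(B)$ with portable budgets.*

*Proof.* We treat finite $p<1$ here, and $p\in\{-\infty,1\}$ in the appendix. Let $B^0$ be the frozen vector, or a maximizer of $\kappa_p$ over $Z$. Let $h^*$ attain the maximum in $\kappa_p(B^0)$. Give $h^*$ need $g_+$ and all other neighborhoods need $g_-$, and define
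$$\Phi(B)=\min_\sigma R_p(\zeta(\sigma)\|B).$$
As $m\to\infty$ we have $\gamma_{h^*}\to1$. Since $R_p(\cdot\|B^0)$ is uniformly continuous on the simplex, $\Phi(B^0)\to\kappa_p(B^0)$. It thus suffices to find an equilibrium with ratio at least $\Phi(B^0)$.

**Frozen budgets.** Every rule attaining $\Phi(B)$ satisfies the hypothesis of Lemma 5. Indeed, $R_p^{-p}=\sum_c\zeta_c^{1-p}B_c^p$ has partial derivatives $(1-p)(B_c/\zeta_c)^p$. For either sign of $p$, moving a little mass to a center with larger $B_c/\zeta_c$ therefore decreases $R_p$. Now take $B=B^0$.

**Portable budgets.** We also need the budgets to equal the enrollment they induce. Let $B^*$ maximize the continuous function $\Phi$ over $Z$. Let $\sigma^*$ attain $\Phi(B^*)$, and put $\zeta^*=\zeta(\sigma^*)$ and $Y_c=(B^*_c/\zeta^*_c)^{p-1}$. Let $\Sigma$ be the polytope of rules that always pick a center minimizing $Y_c$ on the menu. By the previous paragraph, $\sigma^*\in\Sigma$.

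Every rule in $\Sigma$ minimizes $w(\sigma)\cdot Y$. Moreover, $\Sigma$ is exactly the set of rules that minimize $M_s^{\zeta(\sigma)}(Y)$. Take any $\sigma\in\Sigma$, write $w=w(\sigma)$, and let $\sigma'$ attain $\Phi(w)$. By (5),
$$\Phi(w)=R_p(\zeta(\sigma')\|w)\ \ge\ \frac{M_s^{\zeta(\sigma')}(Y)}{w\cdot Y}\ \ge\ \frac{M_s^{\zeta^*}(Y)}{B^*\cdot Y}=\Phi(B^*)\ \ge\ \Phi(w).$$
So equality holds throughout. Equality in the second inequality gives $\sigma'\in\Sigma$, and equality in the first gives $\zeta_c(\sigma')\propto w_cY_c^{1-s}$. The correspondence
$$\sigma\mapsto\{\sigma'\in\Sigma:\ \zeta_c(\sigma')\propto w_c(\sigma)Y_c^{1-s}\}$$
on $\Sigma$ therefore has nonempty values. Its values are convex and its graph is closed, so it has a fixed point by Kakutani's theorem.

At the fixed point, $w_c/\zeta_c\propto Y_c^{s-1}$, which is decreasing in $Y_c$. Hence Lemma 5 applies with $B=w$. The resulting ratio is at least
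$$R_p(\zeta\|w)=M_s^\zeta(Y)/(w\cdot Y)\ge\Phi(B^*)\ge\Phi(B^0).\qquad\square$$

For finite nonzero $p$, Theorems 1 and 2 match. In particular, freezing budgets at *any* possible enrollment gives a PoA at least as good as that of portable budgets.

## 4 Random Alternatives

In this section, each center $h$ has a home neighborhood of mass $\pi_h$. A resident's menu is $\{h,c_1,\dots,c_d\}$, where $d\ge1$ and $c_1,\dots,c_d$ are drawn independently from $\pi$.

**Theorem 3.** *With budgets frozen at $\pi$, every equilibrium is optimal for every finite $p\le1$. For $p=-\infty$, the PoA is at most $2$.*

*Proof.* Always choosing $c_1$ shows that $\pi\in Z_h$ for every $h$. Thus $\kappa_p(\pi)=1$, and Theorem 1 applies. $\square$

For portable budgets, let $PoA_{p,d}(\ell)$ be the supremum of $OPT/W$ over all $C$, all $\pi$, and all equilibria of instances with parameter at most $\ell$. Implied constants below depend only on $p$ and $d$.

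**Theorem 4.** *Let $\rho=\frac d{d+1}(1+p/d)^{1/p}$, which we read as $\frac d{d+1}e^{1/d}$ at $p=0$.*

1. *If $-d<p\le1$, then $\sup_\ell PoA_{p,d}(\ell)\le\rho$, with equality when $p\ne0$.*
2. *If $p=-d$, then $PoA_{p,d}(\ell)=\Theta((\log\ell)^{1/d})$.*
3. *If $p=-t$ with $d<t<\infty$, then $PoA_{p,d}(\ell)=\Theta(\ell^{(t-d)/(t+1)})$. If $p=-\infty$, it is $\Theta(\ell)$.*

*Proof.* For $p=1$, every neighborhood reaches every center, so $\kappa_1=1=\rho$. Assume that $p<1$. Let $\xi$ be the maximum of $d$ independent uniform variables on $[0,1]$. The maximum of $d+1$ such variables has density $\frac{d+1}d\xi$ relative to the law of $\xi$. For $p>-d$, integration gives $\frac{d+1}dM_p(\xi)=1/\rho$.

**Upper bound in part 1.** Fix a type $i$. Let $\phi_i$ be a nonincreasing function on $[0,1]$ that carries the uniform distribution to the law of $X_{ic}$ with $c\sim\pi$. The minimum of $X_{ic}$ over the $d$ alternatives is distributed as $\phi_i(\xi)$, and $Y$ is at most this minimum.

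The budget vector $w$ is the law of a center chosen from $d+1$ independent draws from $\pi$. So $\bar X_i$ is at least the expected minimum of $X_{ic}$ over $d+1$ draws. For every finite $p<1$, we obtain
$$M_s(Y\mid i)\le M_s(\phi_i(\xi)),\qquad\bar X_i\ge\tfrac{d+1}d\,\mathbb E[\xi\,\phi_i(\xi)],\tag{6}$$
where the means on the right are over $\xi$. For $p>-d$, inequality (2) now gives $\bar X_i\ge M_s(Y\mid i)/\rho$. Lemma 3 completes the bound. The upper bounds in parts 2 and 3 truncate this argument and are proved in the appendix.

**Lower bounds.** Let $\pi$ be uniform. Give neighborhood $1$ need $g_+$ and the others need $g_-$. Let everyone pick the highest-numbered center on her menu. Then $z=z^1$ is the law of $\lceil C\xi\rceil$, and
$$\frac{w_c}{z_c}=\frac{d+1}d\,\mathbb E\big[\xi\mid\lceil C\xi\rceil=c\big]\le\frac{d+1}d\cdot\frac cC.$$
The shares of need are
$$\zeta=\gamma z+(1-\gamma)w,\qquad\gamma=\frac{g_+-g_-}{g_+-g_-+Cg_-}.$$
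The ratio $w_c/z_c$ increases with $c$. For large $m$ we have $\gamma>0$, so $w_c/\zeta_c$ increases too. Thus Lemma 5 applies with $B=w$.

For part 1, let $m\to\infty$, so that $\gamma\to1$. Then $R_p(\zeta\|w)$ tends to
$$R_p(z\|w)\ge\frac{d}{(d+1)\,M_p(\lceil C\xi\rceil/C)}.$$
By dominated convergence, the right side tends to $\rho$ as $C\to\infty$.

For parts 2 and 3, let $\ell$ be large, $m=\lfloor\ell\rfloor$ and $C=\lfloor m^s/8\rfloor-1$. Then $\gamma\ge1/2$. We also have $z_c\ge c^{d-1}/C^d$ and $w_c/z_c\le2c/C$. For finite $p=-t$, it follows that
$$R_p(\zeta\|w)^t=\sum_c\zeta_c^{1+t}w_c^{-t}\ge2^{-1-2t}\,C^{t-d}\sum_{c=1}^Cc^{d-1-t}.$$
This is $\Omega(\log C)$ if $t=d$, and $\Omega(C^{t-d})$ if $t>d$. Since $C=\Theta(\ell^{t/(t+1)})$, the claims follow. For $p=-\infty$, the ratio is at least $\zeta_1/w_1\ge C/2=\Omega(\ell)$. $\square$

## 5 Vacancy Budgets

Suppose that the centers lie on a ring, and that each home neighborhood reaches only its own center and the two adjacent ones. Then $\kappa_p(B)\ge\kappa_1(B)\ge C/3$ for every $B$. We now show that even such local mobility suffices if budgets move *against* enrollment.

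Call a geography *connected* if, for every nonempty $T\subsetneq[C]$, some menu of positive probability meets both $T$ and its complement. Let $w^0$ be the enrollment when everyone chooses uniformly from her menu. By connectivity,
$$\delta=\frac1C\min_{\emptyset\ne T\subsetneq[C]}\big(\mathcal D(S\cap T\ne\emptyset)-w^0(T)\big)>0.$$
Give center $c$ the nominal capacity $\bar w_c=w^0_c+\delta$. *Vacancy budgets* are $B_c\propto\max\{\bar w_c-w_c,0\}$, normalized to sum to one. They are well defined because total capacity exceeds one. They do not depend on the valuations or on $p$, and some of them may be zero.

Let $W_c(x)$ be the best $p$-mean that $c$ can give its members from a bundle $x$. This valuation is concave and homogeneous of degree one. Let $x$ maximize $\prod_cW_c(x_c)^{B_c}$ over feasible allocations, where centers with zero budget are omitted from all products. We consider two mechanisms.

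**The price-taking market.** Center $c$ receives $x_c$. By Eisenberg's theorem [Eis61], the maximizers $x$ are exactly the market equilibria: there are prices $P$ summing to one at which each $x_c$ is a best bundle of cost $B_c$, and the market clears. This is the Trading Post outcome when centers ignore their effect on prices.

**Partial Allocation.** Centers report their valuations, and center $c$ receives $f_cx_c$, where
$$f_c=\prod_{c'\ne c}\left(\frac{W_{c'}(x_{c'})}{W_{c'}(x^{-c}_{c'})}\right)^{B_{c'}/B_c}$$
and $x^{-c}$ is the maximizer without $c$. Cole, Gkatzelis and Goel [CGG13] prove that, for such valuations, truthful reporting is a dominant strategy and $1/e\le f_c\le1$. We assume that centers play this strategy.

Set $f_c=1$ in the first mechanism, and whenever $B_c=0$. In both mechanisms, the equality case of (2) shows that offers take the form (4), with $k_c=P$ and
$$\theta_c=f_cB_c\Big/\sum_in_{ic}\,q_i(P)^s.$$
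As before, an equilibrium requires everyone to take a best offer.

**Theorem 5.** *Consider vacancy budgets on a connected geography, with $p\in[-\infty,1)$. Both mechanisms have an equilibrium on every instance. The PoA is $1$ in the price-taking market, and at most $e$ under Partial Allocation.*

*Proof.* Existence is proved in the appendix. All individuals rank the centers by $\theta_c$. Let $T$ be the set of centers with the largest $\theta_c$, which is positive. If $T\ne[C]$, then
$$w(T)=\mathcal D(S\cap T\ne\emptyset)\ge w^0(T)+C\delta\ge\bar w(T).$$
Some $c\in T$ therefore has no vacancies, so $\theta_c=0$, a contradiction.

Hence all $\theta_c$ are equal, and $U\propto q_i(P)^{s-1}$ across the whole population. By the equality case of (2), and by (3),
$$W\cdot M_s(q_i(P))=\sum_cf_cB_c\ge\min_cf_c,\qquad OPT\cdot M_s(q_i(P))\le1.\qquad\square$$

We do not claim this guarantee for strategic Trading Post bidding, where individuals can rank the centers differently. Like our other results, it assumes that centers serve whoever enrolls and do not try to attract or repel members.

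## A Missing Proofs

*Proof of Lemma 1.* Since values are positive, each center's valuation is strictly increasing. In a Nash equilibrium, every center bids. Every item has a bidder, since otherwise an arbitrarily small bid would win it. No item has a sole bidder, since that bidder could move half of its bid to an item on which another center bids. Consequently, every budget is spent.

Against opposing bids $O_j>0$, a bundle $x\in[0,1)^m$ costs $\sum_jO_jx_j/(1-x_j)$. This function is strictly convex, and its gradient at $x_c$ is $k_c$. The center's valuation is concave. So a bundle $x_c$ that exhausts the budget is optimal if and only if it is optimal subject to $k_c\cdot x\le k_c\cdot x_c$.

Under this linear constraint, the center buys only cheapest items, and utility $u$ for a member of type $i$ costs $u\,q_i(k_c)$. For $p<1$, the equality case of (2) gives (4). For $p=1$, the center spends only on members with the smallest unit cost. $\square$

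*Proof of Proposition 1.* Let $\alpha>0$ be the smallest entry of $A$, and let $\beta>0$ be a lower bound on all possible budgets. First take $p<1$. Add a dummy bid $\eta\in(0,1)$ on every item, and include it in $P_j$.

Given an enrollment and bids in $[0,1]^{C\times m}$, each center has a unique best response, by strict convexity of its cost. The optimality conditions of Lemma 1 are closed, and they determine $\theta_c=k_c\cdot x_c/\sum_in_{ic}q_i(k_c)^s$. Best responses and their offers are therefore continuous. Apply Kakutani's theorem to the correspondence that returns these best responses together with all enrollments in which everyone takes a best offer. We obtain an equilibrium of the perturbed game.

In this equilibrium, $P_j\le2$. If $c$ buys item $j$, then $j$ is cheapest for some member, so $k_{cj}\le k_{cj'}/\alpha$ for all $j'$. This gives two bounds that do not depend on $\eta$.

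- For any item $j'$, some center $c$ has $x_{cj'}\le1/2$. This center bids at least $\beta/m$ on some item $j$. So $P_{j'}\ge k_{cj'}/2\ge\alpha\beta/(2m)$.
- Every center $c$ faces opposing bids $O_{j'}\ge\beta/m$ on some item $j'$, where $k_{cj'}=P_{j'}^2/O_{j'}\le4m/\beta$. So $k_{cj}\le4m/(\alpha\beta)$ on the items it buys, while $k_{cj}\le2$ on the others.

Thus $P_j$ and $1-x_{cj}=P_j/k_{cj}$ stay bounded away from zero. A subsequential limit as $\eta\to0$ satisfies the conditions of Lemma 1 and the enrollment condition.

For $p=1$, let everyone enroll uniformly at random in her menu, and apply the same argument to the bids alone. Each type is then a member of every center it can reach, so no center would favor it as a newcomer. $\square$

*Proof of Lemma 4.* A *specialist* for item $j$ has a fixed value $\beta\in(1/\sqrt2,1)$ for $j$, and equal positive values for the other items. A *generalist* values all items equally.

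For $p>0$, take uniform prices. The generalist alone is a balanced mixture, with unit cost $1/\sqrt m$. The uniform mixture of specialists is balanced, with unit cost at most $2/m$. Since $s<0$, the specialists' need is larger by a factor of at least $(\sqrt m/2)^{|s|}$.

For $p<0$, take $P_1=1/2$ and $P_j=1/(2(m-1))$ for $j\ge2$. The valuation $P/\|P\|_2$ finds every item cheapest, at unit cost $q=\|P\|_2\ge1/2$. By itself, it is balanced with need $g_+=q^s$.

A specialist for $j\ge2$ finds item $j$ cheapest, at unit cost $q'\le2/m$. Mix an $\varepsilon$ fraction of the valuation $P/\|P\|_2$, consuming item $1$, with equal fractions of these specialists. Choose $\varepsilon$ so that $\varepsilon q^s=(1-\varepsilon)(q')^s$. Spending is then proportional to $P$, so the mixture is balanced, with need $g_-\le2(2/m)^s$. Hence $g_+/g_-\ge(m/4)^s/2\ge m^s/8$. $\square$

*Proof of Theorem 2 for $p\in\{-\infty,1\}$.* Choose $B^0$ and $h^*$ as before.

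For $p=-\infty$, assign needs as before, which fixes the weights $\gamma_h$. Given these weights, the hypothesis of Lemma 5 does not involve $p$. We may therefore construct the choice rule using any finite exponent $p'<0$. Since $R_{-\infty}\ge R_{p'}$, letting $m\to\infty$ shows that the PoA is at least $\kappa_{p'}(B^0)$. As $p'\to-\infty$, Dini's theorem shows that $R_{p'}(\cdot\|B^0)$ converges uniformly to $R_{-\infty}(\cdot\|B^0)$. So $\kappa_{p'}(B^0)\to\kappa_{-\infty}(B^0)$.

For $p=1$, let $T=T_{h^*}$. Fill $h^*$ with the uniform mixture of specialists from the proof of Lemma 4, and let them enroll uniformly in their menus. Fill the other neighborhoods with generalists, who enroll outside $T$ whenever they can. Let every center bid equally on all items.

Centers in $T$ give each item to its specialists, and no specialist can reach any other center. So this is an equilibrium. It has $W\le B(T)m\beta+\sqrt m$, whereas $OPT=m\beta$. Letting $m\to\infty$ gives a PoA of at least $1/B(T)$. With frozen budgets, this is $\kappa_1(B^0)$. With portable budgets, it is at least $\kappa_1(B^0)$, because $B(T)=\mathcal D(S\subseteq T)\le B^0(T)$. $\square$

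*Proof of the upper bounds in parts 2 and 3 of Theorem 4.* Let $a=\sqrt{m/\ell}$. By (1), $OPT\le\ell a$, and $q_i(v)\le(v\cdot\mathbf 1)/a$ for every positive $v$.

For $p=-\infty$, Lemma 2 gives
$$w_c\,(k_c\cdot\mathbf 1)\le\theta_c\sum_in_{ic}\,q_i(k_c)\le\theta_cw_c\,(k_c\cdot\mathbf 1)/a.$$
Hence $W\ge a\ge OPT/\ell$.

Now let $p=-t$ with $d\le t<\infty$, so that $s=t/(t+1)$. Put $F=W^{-t}=\mathbb E[Y^s]$, $F^*=OPT^{-t}$ and $\chi=F/F^*=(OPT/W)^t$. Since $OPT^{-s}=(F^*)^{1-s}$, Lemma 3 and (3) become
$$\mathbb E[\bar X_i^s]\le\chi^sF^*,\qquad\mathbb E[q_i(v)^s]\le(v\cdot\mathbf 1/F^*)^sF^*.\tag{7}$$

We first find one price vector that dominates every $\nu_c$. Let $L_c=\nu_c\cdot\mathbf 1\ge\lambda_c$. By Lemma 2,
$$w_cL_c\le\nu_c\cdot x_c=\sum_in_{ic}X_{ic}^s\le w_c(L_c/a)^s.$$
Thus $L_c\le a^{-t}$ and $\nu_c\cdot x_c\le w_ca^{-t}$. Define $v_j=a^{-t}P_j+\sum_c\nu_{cj}x_{cj}$. Since $\nu_{cj}=\lambda_cP_j+\nu_{cj}x_{cj}$, we have $v\ge\nu_c$ for every $c$. Also, $v\cdot\mathbf 1\le2a^{-t}\le2\ell^tF^*$.

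Let $\tau=\ell^{-s}$ and
$$J=\mathbb E[\xi^{-t};\ \xi>\tau]=d\int_\tau^1y^{d-1-t}\,dy.$$
On the event $\xi\le\tau$, use $\phi_i(\xi)\le q_i(v)$. On its complement, apply Hölder's inequality to $(\xi\phi_i(\xi))^s\,\xi^{-s}$. With (6), this gives
$$\mathbb E[Y^s\mid i]\le\tau^dq_i(v)^s+\bar X_i^sJ^{1-s}.$$
Averaging over types and using (7), we get
$$\chi\le2\ell^{s(t-d)}+\chi^sJ^{1-s},\qquad\text{so}\qquad\chi\le\max\{4\ell^{s(t-d)},\ 2^{t+1}J\}.$$
Finally, $J=ds\ln\ell$ if $t=d$, and $J\le\frac d{t-d}\ell^{s(t-d)}$ if $t>d$. Taking $t$-th roots gives the claimed bounds. $\square$
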